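\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.5cm,nohead]{geometry}
\usepackage{algorithm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathbb{M}}

\begin{document}
\title{A Short Convergence Proof for Inexact Proximal Methods\\ on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Louzeiro, Serra and Vieira recently proved convergence, complexity bounds and local linear rates for two inexact proximal point methods on Hadamard manifolds: a standard method with summable relative errors, and a hybrid projection method with a fixed relative error. We derive these results for both methods at once from two short lemmas. The standard step is treated as an approximate projection onto the separating set of the hybrid step, and a one-line estimate in the tangent space bounds the distance from the current iterate to every point of that set. The proof does not split the error criterion into cases, and it does not use the exact proximal point, strong convexity, or closedness of the subdifferential. No hypothesis is added, and every constant is at least as good as the original one.
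\end{abstract}

\section{Introduction}

Let $f\colon\M\to\mathbb R$ be a geodesically convex function on a finite-dimensional Hadamard manifold $\M$, and suppose that the problem
\begin{equation}\label{eq:problem}
\min_{p\in\M}f(p)
\end{equation}
has a nonempty solution set $S^*$ and optimal value $f^*$. The proximal point method, carried over to this setting by Ferreira and Oliveira \cite{FO}, passes from $p_k$ to the point $q$ with $\mu_k\log_qp_k\in\partial f(q)$, where $\mu_k>0$. An inexact method settles for a point $q_k$ and a subgradient $v_k\in\partial f(q_k)$ that is close to $\mu_k\log_{q_k}p_k$. Louzeiro, Serra and Vieira \cite{LSV} study two ways of continuing from there.

\begin{enumerate}[label=(\roman*)]
\item \textbf{Standard Inexact Proximal Point Method (SIPPM).} The next iterate is $q_k$. As in the work of Rockafellar \cite{R}, the relative errors are required to be summable.
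\item \textbf{Inexact Hybrid Proximal Point Method (IHPPM).} As in the work of Solodov and Svaiter \cite{SS}, the next iterate is the projection of $p_k$ onto
\[
\mathcal S_k:=\{x\in\M:\langle v_k,\log_{q_k}x\rangle\le0\}.
\]
The relative error may stay fixed, but the sets $\mathcal S_k$ are assumed to be convex.
\end{enumerate}

The main result of \cite{LSV} is that each method converges to a point of $S^*$ when $\sum_k\mu_k^{-2}=+\infty$ (Theorems 11 and 22 there). It comes with complexity bounds (Theorems 12, 15, 24 and 26) and local rates (Theorems 17 and 27). The two methods are analyzed separately, through seven lemmas. For IHPPM, the argument branches several times according to which term of a maximum is active in the error criterion. For SIPPM, the rate is obtained by comparing $q_k$ with the exact proximal point by means of strong convexity.

We prove all eight theorems from two lemmas, which rest on the following observations.
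\begin{itemize}
\item The error criterion bounds both $d(p_k,q_k)$ and $\|v_k\|/\mu_k$ by a multiple of $d(p_k,x)$ for \emph{every} $x\in\mathcal S_k$ (Lemma~\ref{lem:sep}). The choice $x=q_k$ justifies the stopping test. The choice $x=p_{k+1}$ drives convergence, complexity and the hybrid rate. The choice $x\in S^*$ replaces the comparison with the exact proximal point.
\item The SIPPM iterate also lies in $\mathcal S_k$, and it satisfies the angle condition of a projection up to the relative error. Hence one Fej\'er-type estimate serves both methods (Lemma~\ref{lem:fejer}).
\end{itemize}

The overall plan of separating, proving a Fej\'er inequality and identifying a cluster point is due to Solodov and Svaiter \cite{SS}. It is also the plan of \cite{LSV}, of the horospherical method in \cite{DFLU}, and of recent work in Hilbert spaces such as \cite{MR}. For the hybrid iterate $x=p_{k+1}$, the inequality of Lemma~\ref{lem:sep} is \cite[Lemma~23]{LSV}, and the angle estimate for SIPPM occurs in the proof of \cite[Lemma~10]{LSV}. Humes and Silva \cite{HS} simplified the Euclidean theory in another way, using descent. Tang and Huang \cite{TH} proved convergence of the standard method on Hadamard manifolds for square-summable tolerances (see Remark~\ref{rem:square}). What is contributed here is the shorter common proof. No result of these papers is used in it.

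Section~\ref{sec:prelim} lists the standard facts that we need. Section~\ref{sec:methods} states the methods and treats convergence, complexity and rates, in that order, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:convex} verifies the convexity of $\mathcal S_k$ on surfaces and in constant curvature.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hadamard manifolds and metric projections}

A Hadamard manifold is a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Any two of its points are joined by a unique geodesic, and bounded sequences have cluster points. Each exponential map $\exp_q$ is a diffeomorphism, whose inverse $\log_q$ satisfies $\|\log_qx\|=d(q,x)$ and
\begin{equation}\label{eq:log}
\|\log_qx-\log_qy\|\le d(x,y),\qquad\forall\,q,x,y\in\M;
\end{equation}
see \cite{Sakai}. If $K\subset\M$ is nonempty, closed and geodesically convex, then each $p\in\M$ has a unique nearest point $\bar p=\mathcal P_K(p)$ in $K$, and
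\begin{equation}\label{eq:proj}
\langle\log_{\bar p}p,\log_{\bar p}x\rangle\le0,\qquad\forall\,x\in K;
\end{equation}
see \cite{FO}.

\subsection{Convex functions and subgradients}

A convex function $f\colon\M\to\mathbb R$ is continuous \cite{U}. We write $v\in\partial f(q)$ if $v\in T_q\M$ and $f(x)\ge f(q)+\langle v,\log_qx\rangle$ for all $x\in\M$. Taking $x$ to be a minimizer gives
\begin{equation}\label{eq:sub}
0\le f(q)-f^*\le-\langle v,\log_qz\rangle\le\|v\|\,d(q,z),\qquad\forall\,v\in\partial f(q),\ z\in S^*.
\end{equation}

\section{Standard and Hybrid Inexact Proximal Point Methods}\label{sec:methods}

Algorithm~\ref{alg} contains both methods of \cite{LSV}. One of the two variants is chosen at the start and kept throughout. The hybrid method of \cite{LSV} is the case $\sigma_k\equiv\bar\sigma$ of IHPPM.

\begin{algorithm}[H]
\begin{footnotesize}
\begin{description}
\item[Step 0.] Fix $p_0\in\M$, $\bar\sigma\in[0,1)$ and tolerances $\sigma_k\in[0,\bar\sigma]$. Put $k=0$.
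\item[Step 1.] Pick $\mu_k>0$. Find $q_k\in\M$ and $v_k\in\partial f(q_k)$ whose residual $\varepsilon_k:=\mu_k\log_{q_k}p_k-v_k$ satisfies
\[
\|\varepsilon_k\|\le
\begin{cases}
\sigma_k\,\mu_kd(q_k,p_k)&\text{for SIPPM},\\
\sigma_k\max\{\mu_kd(q_k,p_k),\|v_k\|\}&\text{for IHPPM}.
\end{cases}
\]
Terminate with output $q_k$ if $v_k=0$ or $q_k=p_k$.
\item[Step 2.] Put $p_{k+1}:=q_k$ for SIPPM, and $p_{k+1}:=\mathcal P_{\mathcal S_k}(p_k)$ for IHPPM. Increase $k$ by one and repeat from Step~1.
\end{description}
\caption{Inexact Proximal Point Methods (SIPPM and IHPPM)}\label{alg}
\end{footnotesize}
\end{algorithm}

The following assumption is the one made in \cite{LSV}, and it is in force for the rest of this section.

\begin{assumption}\label{ass:main}
For SIPPM, $\sum_k\sigma_k<+\infty$. For IHPPM, every $\mathcal S_k$ is convex.
\end{assumption}

We abbreviate
\[
u_k:=\log_{q_k}p_k,\qquad w_k:=v_k/\mu_k,\qquad r_k:=\max\{\|u_k\|,\|w_k\|\},\qquad s_k:=d(p_k,p_{k+1}).
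\]
In both variants $\|u_k-w_k\|\le\sigma_kr_k$. The set $\mathcal S_k$ is closed, contains $q_k$, and contains $S^*$ by \eqref{eq:sub}. In particular, Step~2 is well defined, and $p_{k+1}\in\mathcal S_k$ in both variants.

\subsection{Asymptotic Convergence Analysis for Algorithm~\ref{alg}}

\begin{lemma}\label{lem:sep}
For every $x\in\mathcal S_k$, we have $(1-\sigma_k)\,r_k\le d(p_k,x)$.
\end{lemma}

\begin{proof}
Write $\{u_k,w_k\}=\{y,y'\}$ with $\|y\|=r_k$. Then
\begin{equation}\label{eq:chain}
(1-\sigma_k)r_k^2\le\|y\|^2-\langle y,y-y'\rangle=\langle u_k,w_k\rangle
\le\langle u_k-\log_{q_k}x,w_k\rangle\le d(p_k,x)\,r_k.
\end{equation}
The three inequalities use, in order, $\|y-y'\|\le\sigma_kr_k$, the definition of $\mathcal S_k$, and \eqref{eq:log}. Divide by $r_k$; if $r_k=0$ there is nothing to prove.
\end{proof}

If $q_k=p_k$, the lemma with $x=q_k$ gives $v_k=0$. So the algorithm can terminate only at a solution of \eqref{eq:problem}, and from now on we consider infinite sequences. Define
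\[
\delta_k:=\begin{cases}\sigma_k&\text{for SIPPM},\\0&\text{for IHPPM},\end{cases}
\qquad P:=\prod_{k=0}^\infty\frac1{1-\delta_k^2},\qquad C:=1+2P\sum_{k=0}^\infty\delta_k.
\]
Since $1/(1-t)\le e^{t/(1-t)}$ for $t\in[0,1)$, we have
\begin{equation}\label{eq:P}
P\le\exp\Bigl(\frac{\sum_k\delta_k^2}{1-\bar\sigma^2}\Bigr)<+\infty.
\end{equation}
Thus $C$ is finite, and $C=1$ for IHPPM.

\begin{lemma}\label{lem:fejer}
For every $z\in S^*$ and all $m\le n$,
\[
d^2(p_n,z)+\sum_{k=m}^{n-1}s_k^2\le C\,d^2(p_m,z).
\]
\end{lemma}

\begin{proof}
Put $D_k:=d(p_k,z)$. In both variants,
\[
\langle\log_{p_{k+1}}p_k,\log_{p_{k+1}}z\rangle\le\delta_ks_kD_{k+1}.
\]
For IHPPM this is \eqref{eq:proj}. For SIPPM, the left side is $\langle u_k,\log_{q_k}z\rangle\le\langle u_k-w_k,\log_{q_k}z\rangle$, because $z\in\mathcal S_k$, and $\|u_k-w_k\|\le\sigma_ks_k$. Squaring \eqref{eq:log} at the base point $p_{k+1}$ therefore gives
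\begin{equation}\label{eq:step}
s_k^2+D_{k+1}^2-2\delta_ks_kD_{k+1}\le D_k^2.
\end{equation}
Completing the square in either variable shows that the left side is at least $(1-\delta_k^2)\max\{s_k^2,D_{k+1}^2\}$. By induction, $\max\{s_k^2,D_{k+1}^2\}\le PD_m^2$ for all $k\ge m$. Hence $2\delta_ks_kD_{k+1}\le2\delta_kPD_m^2$, and summing \eqref{eq:step} over $m\le k<n$ proves the lemma.
\end{proof}

We can now prove the main theorem, which comprises \cite[Theorems 11 and 22]{LSV}.

\begin{theorem}\label{thm:main}
Let $\{p_k\}$ be an infinite sequence generated by either variant of Algorithm~\ref{alg} under Assumption~\ref{ass:main}. Then:
\begin{enumerate}[(i)]
\item the series $\sum_kd^2(p_k,p_{k+1})$, $\sum_kd^2(p_k,q_k)$ and $\sum_k\|v_k\|^2/\mu_k^2$ converge;
\item if $\sum_k\mu_k^{-2}=+\infty$, then $\{p_k\}$ converges to a point of $S^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
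(i) Lemma~\ref{lem:fejer} gives $\sum_ks_k^2<+\infty$, and Lemma~\ref{lem:sep} with $x=p_{k+1}$ gives $r_k\le s_k/(1-\bar\sigma)$.

\medskip\noindent
(ii) By (i), $d(p_k,q_k)\to0$ and $\liminf_k\|v_k\|=0$. By Lemma~\ref{lem:fejer}, $\{p_k\}$ is bounded. So there is a subsequence along which $\|v_k\|\to0$ and both $p_k$ and $q_k$ tend to some point $p^*$. Along it $f(q_k)\to f^*$ by \eqref{eq:sub}, so $p^*\in S^*$ by continuity. Lemma~\ref{lem:fejer} with $z=p^*$ now yields
\[
\limsup_{n\to\infty}d^2(p_n,p^*)\le C\inf_md^2(p_m,p^*)=0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:square}
For SIPPM it is enough that $\sum_k\sigma_k^2<+\infty$, which is the condition of \cite{TH}. Indeed, $P$ is still finite, and the cross term in \eqref{eq:step} is at most $s_k^2/2+2\delta_k^2PD_m^2$. So Lemma~\ref{lem:fejer} holds with $C=2+4P\sum_k\delta_k^2$, and the other proofs are unchanged.
\end{remark}

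\subsection{Iteration Complexity Bounds for Algorithm~\ref{alg}}

The bounds on function values and the local rates use the growth condition of \cite{LSV}, which goes back to \cite{R}.

\begin{assumption}\label{ass:growth}
There are $p^*\in S^*$ and $a,\tau>0$ such that $d(q,p^*)\le a\|v\|$ whenever $v\in\partial f(q)$ and $\|v\|\le\tau$.
\end{assumption}

Taking $v=0$ shows that this assumption forces $S^*=\{p^*\}$.

\begin{theorem}\label{thm:complexity}
Let $p^*\in S^*$ and $N\ge1$. Put $c:=1+\bar\sigma$ for SIPPM, $c:=1/(1-\bar\sigma)$ for IHPPM, and
\[
B_N:=\frac{c^2\,C\,d^2(p_0,p^*)}{\sum_{k<N}\mu_k^{-2}}.
\]
Then $\min_{k<N}\|v_k\|^2\le B_N$. If Assumption~\ref{ass:growth} holds and $B_N\le\tau^2$, then also
\[
\min_{k<N}f(q_k)-f^*\le aB_N.
\]
\end{theorem}

\begin{proof}
We have $\|w_k\|\le cs_k$, by the triangle inequality for SIPPM and by Lemma~\ref{lem:sep} for IHPPM. Choose $j<N$ with $\|v_j\|$ minimal. By Lemma~\ref{lem:fejer},
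\[
\|v_j\|^2\sum_{k<N}\mu_k^{-2}\le\sum_{k<N}\|w_k\|^2\le c^2\,C\,d^2(p_0,p^*).
\]
Under the additional hypotheses $\|v_j\|\le\tau$, so \eqref{eq:sub} gives $f(q_j)-f^*\le\|v_j\|\,d(q_j,p^*)\le a\|v_j\|^2$.
\end{proof}

Let $\mu_N^{\max}:=\max_{k<N}\mu_k$, $\Sigma:=\sum_k\sigma_k$ and $\Sigma_2:=\sum_k\sigma_k^2$. By \eqref{eq:P},
\[
B_N\le\frac{(\mu_N^{\max})^2d^2(p_0,p^*)}{N}\cdot
\begin{cases}
(1+\bar\sigma)^2\bigl(1+2\Sigma e^{\Sigma_2/(1-\bar\sigma^2)}\bigr)&\text{for SIPPM},\\[2pt]
(1-\bar\sigma)^{-2}&\text{for IHPPM}.
\end{cases}
\]
This gives \cite[Theorems 12, 15, 24 and 26]{LSV}, with $2\Sigma$ where that paper has $4\Sigma$. In particular, for bounded $\{\mu_k\}$ a subgradient of norm at most $\epsilon$ appears within $\mathcal O(\epsilon^{-2})$ iterations.

\begin{remark}
By \eqref{eq:chain}, $f(p_k)-f(q_k)\ge\mu_k\langle w_k,u_k\rangle\ge0$. So SIPPM is a descent method, as in the Euclidean setting of \cite{HS}. Its function-value bound therefore holds at the last iterate: $f(p_N)-f^*\le aB_N$.
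\end{remark}

\subsection{Convergence Rate for Algorithm~\ref{alg}}

\begin{theorem}\label{thm:rate}
Suppose that Assumption~\ref{ass:growth} holds and that $\mu_k\le\bar\mu<+\infty$ for all $k$. Then $p_k\to p^*$, and $d(p_{k+1},p^*)\le\rho_k\,d(p_k,p^*)$ for all large $k$, where
\[
\rho_k:=\frac{a\mu_k}{(1-\sigma_k)\sqrt{1+a^2\mu_k^2}}\quad\text{for SIPPM},\qquad
\rho_k:=\Bigl[1-\Bigl(\frac{1-\sigma_k}{1+a\mu_k}\Bigr)^2\Bigr]^{1/2}\quad\text{for IHPPM}.
\]
\end{theorem}

\begin{proof}
Put $D_k:=d(p_k,p^*)$. By Theorem~\ref{thm:main}, $D_k\to0$ and $\|v_k\|\le\bar\mu\|w_k\|\to0$. For large $k$, Assumption~\ref{ass:growth} therefore gives
\[
d(q_k,p^*)\le a\mu_k\|w_k\|.
\]

For SIPPM, let $\zeta:=\log_{q_k}p^*$. Then $\|\zeta\|=D_{k+1}$, $\|w_k\|\ge D_{k+1}/(a\mu_k)$ and $\langle w_k,\zeta\rangle\le0$. Using \eqref{eq:log} and then Lemma~\ref{lem:sep} with $x=p^*$, we get
\[
\sqrt{1+(a\mu_k)^{-2}}\;D_{k+1}\le\|w_k-\zeta\|\le\|w_k-u_k\|+\|u_k-\zeta\|\le\sigma_kr_k+D_k\le\frac{D_k}{1-\sigma_k}.
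\]

For IHPPM, Lemma~\ref{lem:sep} with $x=p_{k+1}$ gives
\[
D_k\le d(p_k,q_k)+d(q_k,p^*)\le(1+a\mu_k)r_k\le\frac{1+a\mu_k}{1-\sigma_k}\,s_k.
\]
Substitute this in $D_{k+1}^2\le D_k^2-s_k^2$, which is \eqref{eq:step} with $\delta_k=0$.
\end{proof}

Since $\sigma_k\to0$ for SIPPM, we obtain
\[
\limsup_{k\to\infty}\rho_k\le\frac{a\bar\mu}{\sqrt{1+a^2\bar\mu^2}}\quad\text{for SIPPM},\qquad
\rho_k\le\Bigl[1-\Bigl(\frac{1-\bar\sigma}{1+a\bar\mu}\Bigr)^2\Bigr]^{1/2}\quad\text{for IHPPM}.
\]
Both bounds are less than $1$, so the convergence is $Q$-linear. It is $Q$-superlinear if $\mu_k\to0$ and, for IHPPM, also $\sigma_k\to0$.

For IHPPM, $\rho_k$ is the factor of \cite[Theorem~27]{LSV}. For SIPPM, put $\kappa_k:=a\mu_k/\sqrt{1+a^2\mu_k^2}$. Then $\rho_k=\kappa_k+\kappa_k\sigma_k/(1-\sigma_k)$, which is at most the factor $\kappa_k+\sigma_k/(1-\sigma_k)$ of \cite[Theorem~17]{LSV}. The first inequality in the SIPPM estimate is Rockafellar's Pythagorean argument \cite{R}, applied in $T_{q_k}\M$ to the computed pair $(q_k,v_k)$ in place of the exact one.

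\section{Conclusion}\label{sec:conclusion}

Both methods move to a point of $\mathcal S_k$ at which the directions to $p_k$ and to any solution form an angle that is at least right, up to a summable error. Membership in $\mathcal S_k$ bounds the step from below, and the angle condition makes the steps square summable. Convergence, complexity and the local rates follow from these two facts. The convexity of $\mathcal S_k$ is needed only to define the projection and apply \eqref{eq:proj}. We have not addressed whether IHPPM converges without it.

\appendix

\section{Sufficient Conditions for Assumption~\ref{ass:main}}\label{app:convex}

The results above do not depend on this appendix, which reproves \cite[Propositions 30 and 31]{LSV} for completeness. The constant-curvature case goes back to \cite{FLN}. The treatment of surfaces and the passage from the boundary to the half-space follow \cite{LSV}.

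\begin{proposition}
Suppose that $\M$ has dimension two or constant sectional curvature. For every $q\in\M$ and every nonzero $v\in T_q\M$, the set $\mathcal S:=\{x\in\M:\langle v,\log_qx\rangle\le0\}$ is convex.
\end{proposition}

\begin{proof}
Let $g(x):=\langle v,\log_qx\rangle$ and $\mathcal H:=g^{-1}(0)=\exp_q(v^\perp)$. In dimension two, $\mathcal H$ is a complete geodesic. In constant curvature, the metric in normal coordinates at $q$ is invariant under orthogonal maps. So $\mathcal H$ is the fixed-point set of the isometry $\exp_q\circ R\circ\log_q$, where $R$ is the reflection in $v^\perp$. In either case, uniqueness of geodesics shows that $\mathcal H$ is convex.

Suppose that $g>0$ somewhere on a geodesic segment with endpoints in $\mathcal S$. A maximal open subsegment on which $g>0$ has both endpoints in $\mathcal H$. It therefore lies in $\mathcal H$, a contradiction.
\end{proof}

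\end{document}
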